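\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Secret-Key Capacity per Unit Energy\\ of the Gaussian Satellite Setting\\ for Small Channel Quality Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
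We study secret key (SK) agreement from a satellite signal that reaches Alice, Bob, and an eavesdropper Eve through independent Gaussian channels with power gains $g_A$, $g_B$, and $g_E$. The satellite may use any modulation and coding but takes no part in the two-way public discussion. For $g_E\le\max\{g_A,g_B\}$, we prove that the SK capacity per unit energy equals $\frac12\min\{g_A,g_B,(g_A+g_B-g_E)/2\}$ nats. For three identical channels, where one-way discussion gives no key, this is half the channel capacity per unit energy. On-off keying, one-bit threshold quantizers, and two public messages suffice. If $g_A=g_B$ and the satellite is memoryless, the formula remains exact for channel quality ratios $Q=g_E/g_A$ up to a constant slightly above $1$, so it also covers an Eve who is better than both legitimate parties. Under the same assumptions, it is exact for every $Q<2$ among inputs whose nonzero amplitudes are sufficiently large. For coded antipodal inputs of vanishing amplitude, one-bit uniform quantization multiplies a receiver's gain in the formula by $2/\pi$, provided that the resulting gains satisfy the condition above.
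\end{abstract}

\section{Introduction}
In the source model of secret key (SK) agreement \cite{Mau93,AC93}, Alice, Bob, and an eavesdropper Eve hold independent and identically distributed (i.i.d.) samples of $X$, $Y$, and $Z$. Alice and Bob use a public channel to extract a common key that Eve does not know. The SK capacity is known for one-way discussion \cite{AC93}. For two-way discussion it is at most $\min\{I(X;Y),I(X;Y|Z)\}$ \cite{Mau93,AC93}. Sharper bounds and positivity criteria are given in \cite{MW99,RW03,GA10,GGK20}, but the capacity is open even for very simple sources; see \cite{AG25,PGR26} for recent work.

The standard example is the satellite setting of \cite{Mau93}, in which the three parties observe one random signal through independent channels. Two-way discussion then gives a positive SK rate even if Eve has the best channel. For binary symmetric channels (BSCs), \cite{JMR18} treats the energy per symbol as a design parameter. It shows that the SK rate per symbol decays like $1/Q^2$ in the channel quality ratio $Q$, and that the SK rate per second at a fixed transmit power decays like $1/Q$. Gaussian channels with binary phase shift keying (BPSK) are treated in \cite{MW99,NWMU09,GMR21}. Our starting point is \cite{GMR21}, which gives an $O(1/Q^2)$ upper bound under one-bit uniform quantization and raises the question of how much is lost by quantizing. These works give bounds and orders of magnitude. They do not determine how many key bits a given amount of satellite energy can produce.

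For communication without secrecy, the corresponding quantity is the capacity per unit energy \cite{Ver90}. A one-bit uniform quantizer multiplies it by $2/\pi$, whereas a one-bit threshold quantizer with strong, rare pulses loses nothing \cite{KL13}. The energy per secret bit is known for Gaussian wiretap channels \cite{Gur09}. Cost-constrained SK agreement is studied in \cite{CDS11}, where a deterministic signal excites a random channel, and in \cite{CTD11}, where Alice controls the input. In the satellite setting, neither legitimate party knows the input.

We determine the two-way SK capacity per unit energy of the Gaussian satellite setting, over all modulations and codes, whenever Eve's channel is no better than the better legitimate channel. For memoryless satellites and equal legitimate channels, we extend the result to a small range in which Eve is strictly better than both. We also find the exact effect of uniform quantization on coded BPSK at low amplitude, when Eve is no better than the better legitimate party after quantization. We know of no earlier exact evaluation of these quantities for an Eve who receives the signal.

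The lower bound rests on a reconciliation step that reveals nothing about the transmitted signal. The satellite sends pulses so rarely that neither Alice nor Bob can locate one, and each obtains only a list of candidates. Alice announces a random partition that has her list as a block. Bob announces a random grouping of these blocks in which the blocks meeting his list fall into one group. Both then know the group that contains the pulse, yet the two messages are independent of its position. Hiding one's data in a random public set also appears in the repetition protocol \cite{Mau93} and in the set disjointness protocol of \cite{HW07}. The pulse signaling follows \cite{Ver90,KL13}.

\section{Problem Definition and Main Results}
Logarithms are natural, $[M]=\{1,\dots,M\}$, $x^+=\max\{x,0\}$, and $\E[U;\cD]=\E[U\mathbf 1_{\cD}]$. The satellite publicly fixes a frame length $m$ and a distribution $P$ on $\R^m$, and it transmits $n$ i.i.d.\ frames $R\sim P$. We assume that the energy $\cE(P)=\E\|R\|^2$ is positive and finite. In each frame, Alice, Bob, and Eve observe
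\begin{gather*}
X=\sqrt{g_A}\,R+N_A,\qquad Y=\sqrt{g_B}\,R+N_B,\\
Z=\sqrt{g_E}\,R+N_E,
\end{gather*}
where $g_A,g_B>0$, $g_E\ge0$, and the noise vectors are standard Gaussian and independent of each other and of $R$. In the \emph{symmetric setting} we take $g_A=g_B=1$ and $g_E=Q$. Thus $Q$ is the channel quality ratio of \cite{GMR21}, with energy measured at the legitimate receivers.

Alice and Bob have private randomness and an authenticated public channel. A \emph{round} is a message from Alice followed by a message from Bob, and any finite number of rounds is allowed. Given the transcript $F$, they compute keys $K_A,K_B\in\mathcal K$.

\begin{defn}
A rate $r$ is achievable for $P$ if, for every $\delta>0$ and all large $n$, some protocol satisfies $\log|\mathcal K|\ge n(r-\delta)$ and
\begin{align*}
\Pr[K_A\ne K_B]&\le\delta,\\
\log|\mathcal K|-H(K_A|F,Z^n)&\le\delta.
\end{align*}
Let $S(P)$ be the supremum of the achievable rates. The \emph{SK capacity per unit energy} is
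\begin{equation*}
C=\sup_{m,P}\frac{S(P)}{\cE(P)}.
\end{equation*}
The same supremum over \emph{memoryless} satellites, i.e., with $m=1$, is denoted by $C_1$.
\end{defn}

The second condition combines uniformity and strong secrecy. We also consider the model of \cite{GMR21}, in which every symbol is $\pm w$ and a receiver may keep only the signs of its observations. Fix which of the three receivers apply this one-bit uniform quantizer. Let $S_w$ be the supremum of $S(P)/m$, computed for the resulting observations, over all $m$ and all $P$ on $\{-w,+w\}^m$. The \emph{effective gain} of a receiver with gain $g$ is $\tilde g=2g/\pi$ if it quantizes and $\tilde g=g$ otherwise.

\subsection{Main Results}
All results are expressed through
\begin{equation*}
\Phi(g_A,g_B,g_E)=\frac12\min\Big\{g_A,\;g_B,\;\frac{g_A+g_B-g_E}{2}\Big\}.
\end{equation*}
Theorem~\ref{thm:main} is proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, Theorem~\ref{thm:strong} in Section~\ref{sec:strong}, and Theorem~\ref{thm:bpsk} in Section~\ref{sec:bpsk}.

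\begin{thm}\label{thm:main}
For all gains, $C\ge C_1\ge\Phi(g_A,g_B,g_E)$. This value is approached with i.i.d.\ on-off keying, one-bit threshold quantizers at Alice and Bob, and one round of discussion. If $g_E\le\max\{g_A,g_B\}$, then
\begin{equation*}
C=C_1=\Phi(g_A,g_B,g_E).
\end{equation*}
\end{thm}

\begin{remark}
For three identical channels, one-way discussion gives no key for any $P$, because $(X,Y)$, $(X,Z)$, and $(Y,Z)$ have the same distribution \cite{AC93}. With a single round, the minimum received energy per key bit is $E_b/N_0=2\log2\approx1.42$~dB, which is twice the Shannon limit for communication. Further rounds and soft decisions do not reduce it.
\end{remark}

The next theorem concerns an Eve who is better than both legitimate parties.

\begin{thm}\label{thm:strong}
Consider the symmetric setting with a memoryless satellite.
\begin{enumerate}
\item[(i)] For every $Q\in[1,2)$ there is a number $a$ such that $S(P)\le\frac{2-Q}{4}\,\cE(P)$ for every $P$ on $\R$ whose nonzero values have magnitude at least $a$. The constant $\frac{2-Q}{4}$ is the best possible for this class of inputs.
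\item[(ii)] There is an absolute constant $Q_0>1$ such that, with no restriction on the amplitudes,
\begin{equation*}
C_1=\frac{2-Q}{4}\qquad\text{for all }Q\le Q_0 .
\end{equation*}
\end{enumerate}
\end{thm}

\begin{remark}
Our proof gives a very small value of $Q_0-1$, which we do not evaluate. Part (ii) cannot hold for all $Q<2$, since $C_1$ is nonincreasing in $Q$ and is positive at $Q=2$ \cite{MW99}.
\end{remark}

\begin{thm}\label{thm:bpsk}
For every choice of the quantizing receivers,
\begin{equation*}
\liminf_{w\to0}\frac{S_w}{w^2}\ge\Phi(\tilde g_A,\tilde g_B,\tilde g_E).
\end{equation*}
If $\tilde g_E\le\max\{\tilde g_A,\tilde g_B\}$, then $S_w/w^2$ converges to the right side.
\end{thm}

Substituting the effective gains gives the cost of quantization.

\begin{coro}
In the symmetric setting, $\lim_{w\to0}S_w/w^2$ equals
\begin{itemize}
\item $\frac12-\frac Q4$ if nobody quantizes and $Q\le1$;
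\item $\frac1\pi-\frac Q4$ if only Alice and Bob quantize and $Q\le\frac2\pi$;
\item $\frac1\pi-\frac Q{2\pi}$ if all three quantize and $Q\le1$.
\end{itemize}
\end{coro}

The last case is the BSC setting of \cite{Mau93,JMR18} with a coded input. For three identical BSCs whose capacity tends to zero, the best SK rate per symbol is therefore asymptotic to half that capacity.

\section{SK Capacity Lower Bound}\label{sec:lower}
\subsection{Key Agreement from Two Lists}
Let $M=k_Ak_BL$ for positive integers $k_A,k_B,L$. A map between finite sets is \emph{balanced} if all its fibers have the same size. Suppose that Alice and Bob hold lists $\cA,\cB\subseteq[M]$ of sizes $k_A$ and $k_B$. The \emph{partition protocol} is as follows.
\begin{enumerate}
\item Alice announces a map $F_1:[M]\to[k_BL]$, uniformly chosen among the balanced maps that have $\cA$ as a fiber.
\item Bob extends $F_1(\cB)$ to a set $\cB'\subseteq[k_BL]$ of size $k_B$ by adding uniformly chosen elements. He announces a map $F_2:[k_BL]\to[L]$, uniformly chosen among the balanced maps that have $\cB'$ as a fiber.
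\item Alice outputs the value $U_A$ of $F_2\circ F_1$ on $\cA$. Bob outputs the value $U_B$ of $F_2$ on $\cB'$.
\end{enumerate}

\begin{lem}\label{lem:part}
Let $J\in[M]$ and $Z$ be random variables, and write $p(j|Z)=\Pr[J=j|Z]$. Suppose that, given $(J,Z)$, the lists are independent and each is uniform among the sets of its size that contain $J$. Then $U_A=U_B$, and $F=(F_1,F_2)$ is independent of $(J,Z)$. If $\Pr[p(J|Z)\ge1/L]\le\delta$, then
\begin{equation}\label{eq:part}
H(U_B|Z,F)\ge(1-\delta)\log L-\log2 .
\end{equation}
\end{lem}

\begin{IEEEproof}
Both outputs equal $F_2(F_1(J))$.

Condition on $(J,Z,\cB)$. A uniform balanced map can be generated by first choosing the fiber through $J$ uniformly among the $k_A$-sets that contain $J$, and then choosing a uniform balanced map with this fiber. This is how $F_1$ is generated. Hence $F_1$ is uniform and independent of $(J,Z,\cB)$.

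Now condition on $(J,Z,F_1)$, so that $\cB$ is still uniform among the $k_B$-sets that contain $J$. Since $F_1$ is balanced, each permutation of $[k_BL]$ that fixes $F_1(J)$ is induced by a permutation of $[M]$ that fixes $J$. The distribution of $\cB'$ is therefore invariant under all such permutations, and so $\cB'$ is uniform among the $k_B$-sets that contain $F_1(J)$. By the previous argument, $F_2$ is uniform and independent of $(J,Z,F_1)$.

Thus $f=F_2\circ F_1$ is a uniform balanced map that is independent of $(J,Z)$, and $\Pr[f(j)=f(j')]\le1/L$ for $j\ne j'$. As in privacy amplification \cite{BBCM95}, Jensen's inequality over $f$ gives
\begin{align*}
H(U_B|Z,F)&=-\E\log\sum_{j:f(j)=f(J)}p(j|Z)\\
&\ge-\E\log\big(p(J|Z)+1/L\big).
\end{align*}
The argument of the last logarithm is always at most $2$, and it is at most $2/L$ with probability at least $1-\delta$. This proves \eqref{eq:part}.
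\end{IEEEproof}

\subsection{Lists from a Single Pulse}
Given a threshold $t_A$, Alice quantizes each of $X_1,\dots,X_M$ to the bit $\mathbf 1\{X_j>t_A\}$. Her list $\cA$ consists of $k_A$ positions with the largest bits, with ties broken uniformly at random. Bob forms $\cB$ in the same way from a threshold $t_B$.

\begin{lem}\label{lem:lists}
Let $0<\varphi<\Phi(g_A,g_B,g_E)$. For every amplitude $b>0$ one can choose $k_A,k_B,t_A,t_B$, and $L\ge e^{\varphi b^2}$ with the following property. If $R=be_J$, where $J$ is uniform on $[M]$ and $e_j$ is the $j$th unit vector of $\R^M$, then
\begin{equation}\label{eq:delta}
\delta_b=\Pr[J\notin\cA]+\Pr[J\notin\cB]+\Pr[p(J|Z)\ge1/L]
\end{equation}
tends to zero as $b\to\infty$.
\end{lem}

\begin{IEEEproof}
Since $\varphi<\Phi$, there is an $\eta>0$ such that
\begin{equation*}
\alpha=\frac{g_B}{2}-\varphi-\eta,\qquad\beta=\frac{g_A}{2}-\varphi-\eta
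\end{equation*}
are positive and $\alpha+\beta>g_E/2+2\eta$. Set $k_A=\lceil e^{\alpha b^2}\rceil$, $k_B=\lceil e^{\beta b^2}\rceil$, $L=\lceil e^{\varphi b^2}\rceil$, $t_A=b\sqrt{g_A-\eta}$, and $t_B=b\sqrt{g_B-\eta}$.

If $J\notin\cA$, then either $X_J\le t_A$ or at least $k_A$ other positions exceed $t_A$. The probability of the first event tends to zero. By Markov's inequality, the second has probability at most
\begin{equation*}
\frac{M}{k_A}\,e^{-t_A^2/2}=k_BL\,e^{-(g_A-\eta)b^2/2}\le4e^{-\eta b^2/2}.
\end{equation*}
The same holds for Bob.

For Eve, let $\Lambda_j=\exp(\sqrt{g_E}\,bZ_j-g_Eb^2/2)$ and $\bar\Lambda=\frac1M\sum_j\Lambda_j$, so that $p(J|Z)=\Lambda_J/(M\bar\Lambda)$. Since $\bar\Lambda$ is the density of $Z$ with respect to pure noise, $\Pr[\bar\Lambda\le e^{-\eta b^2}]\le e^{-\eta b^2}$. Moreover, $b^{-2}\log\Lambda_J\to g_E/2$ in probability. Hence, with probability tending to one,
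\begin{equation*}
p(J|Z)\le\frac{e^{(g_E/2+2\eta)b^2}}{k_Ak_BL}<\frac1L .
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We may assume $\Phi>0$. Fix $0<\varphi<\Phi$ and $0<\theta<1/2$, and take the parameters of Lemma~\ref{lem:lists}. The satellite sends i.i.d.\ symbols that equal $b$ with probability $\theta/M$ and $0$ otherwise. Alice and Bob split the symbols into blocks of length $M$, form their lists, and run the partition protocol on all blocks in parallel. Bob appends one-way reconciliation and privacy amplification for the outputs $U_B$ to his message. This achieves the rate
\begin{equation*}
r=H(U_B|Z,F)-H(U_B|U_A,F)
\end{equation*}
per block with strong secrecy \cite{Mau93,AC93,MW00}.

Each block falls into one of three cases: it contains no pulse; it contains exactly one pulse, at a position $J\in\cA\cap\cB$, an event we call $\cG$; or neither holds. Conditioning on the case cannot increase the first entropy, and it decreases the second by at most $\log3$. We bound the difference of the conditional entropies in each case.

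Without a pulse, $Z$ is independent of $(U_A,U_B,F)$, so the difference is nonnegative. Given exactly one pulse and its position $J$, the variables $\cA$, $\cB$, and $Z$ are independent. The distribution of each list is invariant under the permutations that fix $J$, and the probability that it contains $J$ does not depend on $J$. Conditioning further on $\cG$ thus leaves the distribution of $(J,Z)$ unchanged and makes Lemma~\ref{lem:part} applicable. The difference on $\cG$ is then at least $(1-\delta_b)\log L-\log2$. In the last case it is at least $-\log L$.

A block contains a pulse with probability at most $\theta$, and $\Pr[\cG]\ge\theta(1-\theta)(1-\delta_b)$. For large $b$ it follows that
\begin{equation}\label{eq:rate}
r\ge\theta\big[(1-\theta)(1-\delta_b)(2-\delta_b)-1\big]\log L-\log6 .
\end{equation}
The expected energy of a block is $\theta b^2$. Letting $b\to\infty$ gives $C_1\ge(1-2\theta)\varphi$. Finally, let $\theta\to0$ and $\varphi\to\Phi$.
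\end{IEEEproof}

\section{SK Capacity Upper Bound}\label{sec:upper}
Fix $P$, and write $S=S(P)$ and $\cE=\cE(P)$. Let $Z_s=\sqrt s\,R+N$ with independent standard Gaussian noise $N$, and define
\begin{equation*}
i(s)=I(R;Z_s),\qquad\mmse(s)=\E\|R-\E[R|Z_s]\|^2 .
\end{equation*}
By \cite{GSV05}, $i'(s)=\mmse(s)/2$. Thus $i$ is concave, $i(0)=0$, and $0\le i'\le\cE/2$.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
First,
\begin{equation*}
S\le I(X;Y)\le\min\{i(g_A),i(g_B)\}\le\frac{\cE}{2}\min\{g_A,g_B\}.
\end{equation*}
Next, we add the bounds $S\le I(X;Y)$ and $S\le I(X;Y|Z)$ of \cite{Mau93,AC93}. Since $I(X;Y|Z)=I(X;Y,Z)-I(X;Z)$ and $X-R-(Y,Z)$ is a Markov chain,
\begin{equation}\label{eq:two}
2S\le I(R;X)+I(X;Y)-I(X;Z).
\end{equation}
By symmetry, assume $g_E\le g_B$. Scaling $Y$ and adding independent noise gives a vector $Z'$ such that $(R,X,Z')$ has the distribution of $(R,X,Z)$ and $X-R-Y-Z'$ is a Markov chain. Then
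\begin{align*}
I(X;Y)-I(X;Z)&=I(X;Y|Z')\le I(R;Y|Z')\\
&=i(g_B)-i(g_E)\le(g_B-g_E)\cE/2 .
\end{align*}
Together with \eqref{eq:two}, this gives $S\le(g_A+g_B-g_E)\cE/4$.
\end{IEEEproof}

\section{Upper Bound for a Stronger Eavesdropper}\label{sec:strong}
In this section $m=1$, $g_A=g_B=1$, $g_E=Q\in[1,2)$, and $c=(2-Q)/4$. The lower bounds in Theorem~\ref{thm:strong} follow from Section~\ref{sec:lower}, and the case $Q\le1$ of (ii) follows from Theorem~\ref{thm:main}. It remains to prove $S\le c\cE$.

For $Q>1$, the argument of Section~\ref{sec:upper} no longer applies. We use in addition the bound
\begin{equation}\label{eq:ga}
S\le I(X;Y|W)+H(W|Z),
\end{equation}
which holds for every discrete $W$ jointly distributed with $(X,Y,Z)$ \cite{RW03,GA10}. Its proof does not depend on the alphabets of the observations. Indeed,
\begin{align*}
H(K_A|F,Z^n)&\le H(K_A|F,W^n)+nH(W|Z),\\
H(K_A|F,W^n)&\le I(K_A;K_B|F,W^n)+H(K_A|K_B).
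\end{align*}
Public discussion cannot increase conditional mutual information \cite{Mau93}, so $I(K_A;K_B|F,W^n)\le nI(X;Y|W)$, and Fano's inequality bounds the last term. Our $W$ will reveal a large input symbol whenever Eve's noise makes it cheap to do so.

\subsection{Two Estimates}
Fix an integer $a\ge3$. Let $V=\sgn(R)\sqrt{\lfloor R^2\rfloor}$ if $|R|\ge a$, and let $V=0$ otherwise. On $\{V\ne0\}$ we have
\begin{equation}\label{eq:round}
|R-V|\le\frac{1}{2|V|},\qquad V^2\le VR\le V^2+\frac12 .
\end{equation}
Let $p_v=\Pr[V=v]$, $\lambda_v=-\log p_v$, and $\cE_0=\E[R^2;V=0]$. All sums over $v$ range over $v\ne0$ with $p_v>0$. Define
\begin{equation*}
\psi_s(v)=\E\big(sv^2/2-\lambda_v+\sqrt s\,vN\big)^+,\quad
\rho=\sum_vp_v\log|v| .
\end{equation*}
Note that $1-p_0\le\rho$.

\begin{lem}\label{lem:est}
Let $1\le s\le2$, $Z_s=\sqrt s\,R+N$, and let $\gamma$ be the standard Gaussian measure. The following bounds hold with absolute implied constants.
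\begin{enumerate}
\item[(a)] If $\cD\supseteq\{V=0\}$ is an event and $N$ is independent of $(R,\mathbf 1_{\cD})$, then
\begin{multline*}
\Pr[\cD]\,D(P_{Z_s|\cD}\|\gamma)\\
\le3\cE_0+\E[\psi_s(V);\cD,V\ne0]+O(\rho).
\end{multline*}
\item[(b)] If $W$ is any random variable with $W\in\{0,V\}$, then
\begin{multline*}
H(W|Z_s)\le2\cE_0+O(\rho)\\
+\E\big[(\lambda_V-sV^2/2-\sqrt s\,VN)^+;W\ne0\big].
\end{multline*}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
All integrals are with respect to $\gamma$. Put $\omega_v=v^{-4}$, so that $\sum_v\omega_v\le2/(a^2-1)\le1/2$.

(a) For every value $v$ of $V$, including $0$, let
\begin{equation*}
\mu_v(z)=\E\big[e^{\sqrt sRz-sR^2/2};\cD,V=v\big].
\end{equation*}
This is the density of $Z_s$ on the event $\cD\cap\{V=v\}$. Let $\mu_+=\sum_v\mu_v$, $\mu=\mu_0+\mu_+$, and $q=\Pr[\cD]$. The quantity to be bounded equals
\begin{equation}\label{eq:three}
\int\mu_0\log\frac\mu q+\log\frac1q\int\mu_++\int\mu_+\log\mu .
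\end{equation}
Nonnegativity and convexity of divergence give
\begin{equation*}
\int\mu_0\log\frac\mu q\le\int\mu_0\log\frac{\mu_0}{p_0}\le\frac s2\cE_0\le\cE_0 .
\end{equation*}
The second term of \eqref{eq:three} is at most $q\log(1/q)\le1-q\le\rho$. Applying $(x-2)^+\le2(x\log x-x+1)$ to $x=\mu_0/p_0$ gives
\begin{equation}\label{eq:excess}
\int(\mu_0-2)^+\le2\cE_0 .
\end{equation}
(If $p_0=0$, all terms involving $\mu_0$ vanish.) For the third term of \eqref{eq:three}, we use
\begin{align*}
\mu_+\log\mu&\le(\mu_0-2)^++\mu_+\log(2+\mu_+)\\
&\le(\mu_0-2)^++\sum_v\mu_v\log(2+\mu_v/\omega_v).
\end{align*}
The first step is the tangent bound for the logarithm at $2+\mu_+$. The second is Jensen's inequality for the convex function $x\log(2+x)$, which vanishes at $0$. By \eqref{eq:round},
\begin{equation*}
\log\mu_v(z)\le-\lambda_v+\sqrt s\,vz-\frac{sv^2}{2}+\frac{\sqrt s\,|z|}{2|v|}.
\end{equation*}
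On $\{V=v\}$, substituting $z=\sqrt s\,R+N$ yields
\begin{equation*}
\log\mu_v(Z_s)\le sv^2/2-\lambda_v+\sqrt s\,vN+3+|N| .
\end{equation*}
Since $\log(2+e^x)\le x^++\log3$, we obtain
\begin{multline*}
\int\mu_v\log(2+\mu_v/\omega_v)\\
\le\Pr[\cD,V=v]\big(\psi_s(v)+O(\log|v|)\big).
\end{multline*}
Summing over $v$ and using \eqref{eq:excess} proves (a).

(b) We have $H(W|Z_s)\le-\E\log\pi(W|Z_s)$ for every conditional distribution $\pi$. For $v\ne0$, take
\begin{equation*}
\pi(v|z)=\omega_v\min\big\{1,\;p_ve^{\sqrt s\,vz-sv^2/2}\big\},
\end{equation*}
and give the remaining mass, which is at least $1/2$, to $0$. On $\{W\ne0\}$, \eqref{eq:round} implies
\begin{equation*}
-\log\pi(W|Z_s)\le4\log|V|+(\lambda_V-sV^2/2-\sqrt s\,VN)^+ .
\end{equation*}
Now take $\cD$ to be the whole space in the notation of (a). The density of $Z_s$ is at most $2+(\mu_0-2)^++\mu_+$, so \eqref{eq:excess} gives
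\begin{equation*}
\E\,\pi(v|Z_s)\le\omega_v(2p_v+2\cE_0+1-p_0).
\end{equation*}
Since $-\log(1-x)\le2x$ for $0\le x\le1/2$, we conclude that $-\E\log\pi(0|Z_s)\le2\cE_0+3(1-p_0)$. This proves (b).
\end{IEEEproof}

\subsection{Large Amplitudes}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:strong}(i)]
Let
\begin{equation*}
\xi_v=(\lambda_v-Qv^2/2-\sqrt Q\,vN_E)^+ .
\end{equation*}
Set $W=V$ if $V\ne0$ and $\xi_V\le\psi_2(V)$, and set $W=0$ otherwise. The noises $N_A,N_B$ are independent of $(R,W)$. For $v\ne0$, \eqref{eq:round} gives
\begin{equation*}
I(X;Y|W=v)\le I(R;X|W=v)\le1 .
\end{equation*}
On $\cD=\{W=0\}$, the difference $(X-Y)/\sqrt2$ is standard Gaussian and independent of $Z_2=(X+Y)/\sqrt2$. Hence
\begin{equation*}
I(X;Y|\cD)\le D(P_{XY|\cD}\|\gamma\otimes\gamma)=D(P_{Z_2|\cD}\|\gamma).
\end{equation*}
We apply Lemma~\ref{lem:est}(a) with $s=2$ and Lemma~\ref{lem:est}(b) with $s=Q$ to the two terms of \eqref{eq:ga}. By the choice of $W$,
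\begin{equation}\label{eq:min}
S\le5\cE_0+\sum_vp_v\,\E\min\{\xi_v,\psi_2(v)\}+O(\rho).
\end{equation}

Put $u_v=(1-c)v^2-\lambda_v$. Since $1-Q/2=2c$,
\begin{align*}
\psi_2(v)&=\E(cv^2+u_v+\sqrt2\,vN)^+,\\
\xi_v&=(cv^2-u_v-\sqrt Q\,vN_E)^+ .
\end{align*}
Call $v$ \emph{central} if $|u_v|\le cv^2/2$. For fixed $\kappa>0$ and $s\le2$, the expected negative part of $\kappa v^2+\sqrt s\,vN$ is bounded in $v$. For central $v$, we may therefore drop both positive parts at a cost of $O(1)$. Using $2\min\{x,y\}=x+y-|x-y|$ and $\E|N|>2/3$, we get
\begin{align*}
\E\min\{\xi_v,\psi_2(v)\}&\le cv^2-\tfrac12\E\big|2u_v+\sqrt Q\,vN_E\big|+O(1)\\
&\le cv^2-|v|/3+O(1).
\end{align*}
If $v$ is not central, then one of $\E\xi_v$ and $\psi_2(v)$ is at most $cv^2/2+O(1)$. These constants depend only on $Q$, and they are uniform for $Q\in[1,11/10]$. Define
\begin{equation*}
G=\sum_{v\text{ central}}p_v|v|+\sum_{v\text{ not central}}p_vv^2 .
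\end{equation*}
Every $v$ in these sums has $|v|\ge a$. If $a$ is large enough, the savings $|v|/3$ and $cv^2/2$ absorb the $O(\log|v|)$ terms in \eqref{eq:min}, and
\begin{equation}\label{eq:flash}
S\le c\cE+5\cE_0-\frac c4\,G .
\end{equation}
This holds for every $P$ on $\R$, and a single $a$ works for all $Q\in[1,11/10]$. Under the assumption of (i) we have $\cE_0=0$, which proves (i).
\end{IEEEproof}

\subsection{Arbitrary Amplitudes}
The term $5\cE_0$ in \eqref{eq:flash} is due to small amplitudes. We show that such amplitudes create slack in the bound $2S\le I(X;Y)+I(X;Y|Z)$, so that one of the two bounds always suffices.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:strong}(ii)]
Let $Q=1+\eps$ with $0<\eps\le1/10$, and fix $a$ so that \eqref{eq:flash} holds on this range. All implied constants below are absolute. Centering $R$ does not change $S$ and does not increase $\cE$, so we assume $\E R=0$. Define
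\begin{equation*}
d(s)=s\cE/2-i(s)=D(P_{Z_s}\|\gamma),
\end{equation*}
which is nonnegative and convex, and put
\begin{equation*}
\Gamma=d(\tfrac98)+i(2)-i(\tfrac{15}{8}),\qquad
\sigma=d(1)+\tfrac12\mmse(4).
\end{equation*}

\emph{Step 1: the slack.} The observations are independent given $R$, so $I(X;Y)=2i(1)-i(2)$ and $I(X;Y|Z)=2i(Q+1)-i(Q)-i(Q+2)$. Adding these gives
\begin{align*}
2(S-c\cE)\le{}&[d(1+\eps)-d(1)]+[i(2+\eps)-i(2)]\\
&-d(1)-[i(Q+2)-i(Q+1)].
\end{align*}
By convexity of $d$ and concavity of $i$, the first two brackets sum to at most $8\eps\Gamma$. The last bracket is at least $\mmse(4)/2$. Hence
\begin{equation}\label{eq:slack}
2(S-c\cE)\le8\eps\Gamma-\sigma .
\end{equation}
Also, $i(1)\le\frac12\log(1+\cE)$ implies
\begin{equation}\label{eq:d1}
d(1)\ge\min\{\cE,\cE^2\}/8 .
\end{equation}

\emph{Step 2: $\Gamma=O(\cE_0+G)$.} Since $9/40\le c\le1/4$, every central $v$ satisfies
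\begin{equation}\label{eq:central}
\tfrac58v^2\le\lambda_v\le\tfrac9{10}v^2 .
\end{equation}
Thus $\psi_{9/8}(v)=O(1)$ for central $v$, while $\psi_{9/8}(v)=O(v^2)$ for all $v$. As $\rho\le G$, Lemma~\ref{lem:est}(a) with $\cD$ equal to the whole space gives $d(9/8)=O(\cE_0+G)$.

Next, let $W'=V$ if $V$ is nonzero and central, and let $W'=0$ otherwise. Realize $Z_{15/8}$ as a degraded version of $Z_2$. Since $W'$ is a function of $R$,
\begin{align*}
i(2)-i(\tfrac{15}{8})&=I(R;Z_2|Z_{15/8})\\
&\le H(W'|Z_{15/8})+I(R;Z_2|W').
\end{align*}
The first term is $O(\cE_0+G)$ by Lemma~\ref{lem:est}(b) and \eqref{eq:central}, because $9/10<15/16$. The second is at most $\E(R-W')^2\le\cE_0+2G$.

\emph{Step 3: if $\cE\le1$, then $\cE_0=O(\sigma)$.} Here $p_0\ge1/2$, and
\begin{equation*}
\cE_0=p_0\Var(R|V=0)+\frac{\E[R;V=0]^2}{p_0}.
\end{equation*}
Since $\E R=0$, we have $|\E[R;V=0]|=|\E[R;V\ne0]|\le\cE/a$. By \eqref{eq:d1}, the second term is at most $\cE^2\le8d(1)$.

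For the first term, let $R',R''$ be independent copies of $R$ conditioned on $V=0$. Let $\phi$ be the standard Gaussian density, and let $h\le1/\sqrt{2\pi}$ be the Lebesgue density of $2R'+N$. The minimum mean-square error of estimating $R'$ from $2R'+N$ is
\begin{equation*}
\frac12\,\E\Big[(R'-R'')^2\int\frac{\phi(z-2R')\,\phi(z-2R'')}{h(z)}\,dz\Big].
\end{equation*}
The integral is at least $e^{-(R'-R'')^2}/\sqrt2\ge e^{-4a^2}/2$. Revealing whether $V=0$ can only reduce the estimation error, so
\begin{equation*}
\mmse(4)\ge\tfrac12e^{-4a^2}p_0\Var(R|V=0).
\end{equation*}
This proves the claim, since $a$ is an absolute constant.

\emph{Step 4: conclusion.} Suppose that $S>c\cE$. If $\cE\ge1$, then $\Gamma\le\cE\le8\sigma$ by \eqref{eq:d1}. If $\cE\le1$, then \eqref{eq:flash} gives $G=O(\cE_0)$, and Steps 2 and 3 give $\Gamma=O(\sigma)$. In both cases $\Gamma\le B\sigma$ for an absolute constant $B$. Now \eqref{eq:slack} yields
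\begin{equation*}
0<(8\eps B-1)\,\sigma,
\end{equation*}
which is false for $\eps\le1/(8B)$. Thus (ii) holds with $Q_0=1+\min\{1/10,1/(8B)\}$.
\end{IEEEproof}

\section{Quantized SK Capacity with BPSK}\label{sec:bpsk}
A quantizing receiver with gain $g$ sees the sign of each input through a BSC with crossover probability $(1-\tau)/2$, where
\begin{equation*}
\tau=\erf\big(w\sqrt{g/2}\big)=w\sqrt{\tilde g}\,(1+o(1))\quad\text{as }w\to0 .
\end{equation*}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bpsk}]
For the lower bound, fix $0<\varphi<\Phi(\tilde g_A,\tilde g_B,\tilde g_E)$ and a large $b$. Take the parameters of Lemma~\ref{lem:lists} for the effective gains. Let $m=2^M\lfloor b^2/(2^Mw^2)\rfloor$, so that $mw^2\to b^2$ as $w\to0$. Form the $M\times m$ matrix whose columns list each vector of $\{\pm1\}^M$ equally often. Its rows $c_1,\dots,c_M$ are orthogonal. In each frame, the satellite sends $wc_J$ with $J$ uniform on $[M]$.

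Each receiver computes the vector $T\in\R^M$ of inner products of its observation with $c_1/\sqrt m,\dots,c_M/\sqrt m$. Without quantization, $T$ given $J$ is Gaussian with mean $w\sqrt{mg}\,e_J$ and identity covariance. With quantization, it has mean $\tau\sqrt m\,e_J$ and covariance $(1-\tau^2)I$, and it is a sum of $m$ independent vectors of norm $\sqrt{M/m}$. By the central limit theorem, in both cases $T$ converges in distribution to $\sqrt{\tilde g}\,be_J+N$.

Alice and Bob form their lists by thresholding $T$. Eve's posterior probability of $j$ is proportional to $e^{\kappa T_j}$, where $\kappa=w\sqrt{mg_E}$ if she does not quantize and $\kappa=\sqrt m\artanh\tau$ if she does. In both cases $\kappa\to\sqrt{\tilde g_E}\,b$. Hence the sum $\delta'$ of the three probabilities in \eqref{eq:delta} satisfies $\limsup_{w\to0}\delta'\le\delta_b$.

The symmetry needed for Lemma~\ref{lem:part} holds exactly for every $w$. Each permutation of the rows can be realized by a permutation of the columns, and the noise is i.i.d.\ across columns. Thus, for each receiver, the joint distribution of $(J,T)$ is invariant under relabeling $[M]$. The argument for \eqref{eq:rate}, now with no empty blocks, gives a rate per frame of at least
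\begin{equation*}
\big[(1-\delta')(2-\delta')-1\big]\log L-\log6 .
\end{equation*}
Divide by $mw^2$, and let $w\to0$, then $b\to\infty$, and then $\varphi\to\Phi$.

For the upper bound, consider one receiver and one symbol $w\Sigma$ with $\Sigma\in\{\pm1\}$. The output $O$ has density $1+\Sigma\,t(o)$ with respect to the output distribution $\nu$ for a uniform input. Here $t(o)=\tanh(w\sqrt g\,o)$ without quantization and $t(o)=\pm\tau$ with it. In both cases $|t|\le1$, $\E_\nu t=0$, $\E_\nu t^2=\tilde gw^2(1+o(1))$, and $\E_\nu|t|^3=O(w^3)$. For any Markov chain $U-\Sigma-O$,
\begin{equation*}
I(U;O)=\E\,D(P_{O|U}\|\nu)-D(P_O\|\nu).
\end{equation*}
Since $|(1+x)\log(1+x)-x-x^2/2|\le|x|^3$ for $|x|\le1$, it follows that
\begin{equation}\label{eq:weak}
I(U;O)=\frac{\tilde gw^2}{2}\Var\big(\E[\Sigma|U]\big)+o(w^2),
\end{equation}
uniformly over the distribution of $(U,\Sigma)$.

Now let $P$ be any distribution on $\{-w,+w\}^m$, and let $X,Y,Z$ denote the possibly quantized observations. The channels are memoryless, so \eqref{eq:weak} with $U=\Sigma$ gives
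\begin{equation*}
I(R;X)\le mw^2\big(\tilde g_A/2+o(1)\big),
\end{equation*}
and likewise for $Y$. Both bound $I(X;Y)$, and hence $S(P)$. By the identity of \cite{CK78},
\begin{equation*}
I(X;Y)-I(X;Z)=\sum_{j=1}^m\big[I(X;Y_j|V_j)-I(X;Z_j|V_j)\big],
\end{equation*}
where $V_j=(Y_1,\dots,Y_{j-1},Z_{j+1},\dots,Z_m)$. Moreover, $(X,V_j)-R_j-(Y_j,Z_j)$ is a Markov chain. Assume by symmetry that $\tilde g_E\le\tilde g_B$. Applying \eqref{eq:weak} conditionally on $V_j$ bounds each summand by $(\tilde g_B-\tilde g_E)w^2/2+o(w^2)$. Inequality \eqref{eq:two} also holds for quantized observations, and it gives
\begin{equation*}
\frac{S(P)}{m}\le\frac{\tilde g_A+\tilde g_B-\tilde g_E}{4}\,w^2+o(w^2).
\end{equation*}
All error terms are uniform in $m$ and $P$, which completes the proof.
\end{IEEEproof}

\begin{remark}
Uncoded BPSK does not reach these rates. For i.i.d.\ equiprobable symbols, bounding divergence by $\chi^2$-divergence shows that $I(X;Y)$ is at most the product of the values of $\E_\nu t^2$ for Alice and Bob. This is $O(g_Ag_Bw^4)$ for bounded $g_Aw^2$ and $g_Bw^2$. In the normalization $g_A=g_B=1/Q$ of \cite{GMR21}, the same bound shows that the linear decay in $Q$ conjectured there for unquantized receivers fails for bounded $w$.
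\end{remark}

\section{Conclusion}
We determined the two-way SK capacity per unit energy of the Gaussian satellite setting when Eve is no better than the better legitimate party. For memoryless satellites in the symmetric setting, we did so for a range of channel quality ratios that extends slightly beyond $Q=1$. In these cases one round of discussion and one-bit threshold quantizers are optimal. For coded BPSK at low amplitude, uniform quantizers multiply the gains by $2/\pi$ under the condition of Theorem~\ref{thm:bpsk}.

These are wideband results: the block length and the public communication of the partition protocol grow exponentially in the number of key bits per block. We have not determined the SK capacity at a fixed energy per symbol, the largest valid $Q_0$, the value of $C$ for $Q>1$, or the value of $C_1$ for large $Q$.

\end{document}
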